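\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\bR{{\mathbb R}}
\def\bZ{{\mathbb Z}}
\def\tC{\widetilde{\mathcal{C}}}
\def\tF{\widetilde{\mathcal{F}}}
\def\dn{\mathord{\downarrow}}
\def\up{\mathord{\uparrow}}

\begin{document}

\title{Bounding the core with the fewest equalities:\\ beyond distributive lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The core of a game with restricted cooperation may be unbounded. Grabisch asked
how many of its inequalities must become equalities to make it bounded. When the
feasible coalitions are the downsets of a hierarchy on the $n$ players, he showed
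that the answer is the height $h$ of the hierarchy. We extend this theorem to all
crossing set systems which separate the players. We obtain a min-max formula and
a polynomial algorithm, also when the equalities have submodular costs. For
separating weakly union-closed systems, exactly $h$ equalities are needed if they
may be put on coalitions of the closure under union and intersection, with
right-hand sides chosen so that a nonempty core stays nonempty. We then show that
no efficient exact method exists in general, unless $\mathrm{P}=\mathrm{NP}$.
Under this assumption, if the recession cone is generated by transfers between
two players, the best approximation ratio in polynomial time is asymptotically
$2\ln n$. For antimatroids with $h=1$, even the ratio
$2^{(\log n)^{1-\varepsilon}}$ is out of reach. All complexity statements refer
to set systems given as lists of coalitions.
\end{abstract}

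\section{Introduction}
The core of a cooperative game collects the ways of sharing the total worth
against which no coalition can object. If only the coalitions of a family $\cF$
can form, there are fewer objections, and the core may contain arbitrarily large
payoffs. Derks and Reijnierse \cite{dere98} characterized the families for which
this happens, and \cite{gra13} surveys the many types of families in use.

One remedy, due to Grabisch and Xie \cite{grxi11}, is to require that certain
coalitions receive exactly their worth. A collection of feasible coalitions which
makes the core bounded in this way is called \emph{normal}. Grabisch \cite{gra11}
raised the corresponding optimization problem: \emph{given a set system, how
small can a normal collection be, and how does one find a smallest one?} His main
result \cite[Lemma~2 and Theorem~2]{gra11} settles the case where $\cF$ is the
distributive lattice of downsets of a poset on the players. The minimum is then
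the height $h$ of the poset, and a simple algorithm attains it. For other systems
he left open even whether more than $h$ sets can be necessary. Later, Grabisch and
Sudh\"olter \cite{grsu12,grsu14} studied minimal and nested normal collections
and the union of all bounded faces of the core, again for distributive lattices.
Geometrically, the minimum is a conic version of the codegree of a point
configuration, studied by Nill and Padrol \cite{nipa15}. We know of no solution
of the problem for a class of set systems larger than the distributive lattices.

We assume throughout that $\cF$ separates the players, since otherwise no normal
collection exists. Then $\cF$ induces a poset on the players, whose height we
denote by $h$. Let $\nu(\cF)$ be the least size of a normal collection. We prove
the following.
\begin{itemize}
\item If $\cF$ is a crossing system, $\nu(\cF)$ is the largest number of covering
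pairs of the poset no two of which are cut by the same feasible coalition. An
optimal collection can be found in polynomial time, also under submodular costs
(Theorem~\ref{th:cross}). This contains Grabisch's formula. The main tool is the
theorem of Edmonds and Giles \cite{edgi77}.
\item If $\cF$ is weakly union-closed, exactly $h$ equalities are needed when
coalitions from the closure of $\cF$ may be used, and they can be chosen so as to
select a nonempty bounded face of any nonempty core. A smallest \emph{nested}
normal collection, if there is one, can be found in polynomial time
(Theorem~\ref{th:wuc}).
\item If the recession cone is generated by transfers between two players, which
is the case singled out in \cite[Theorem~6]{gra11}, a greedy algorithm
approximates $\nu(\cF)$ within $2\ln n$. The constant $2$ is best possible unless
$\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{th:bil}).
\item For antimatroids with $h=1$, it is NP-hard to approximate $\nu(\cF)$ within
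$2^{(\log n)^{1-\varepsilon}}$ (Theorem~\ref{th:anti}). Antimatroids are regular
and weakly union-closed, so this applies to both other families considered in
\cite{gra11}.
\end{itemize}
Two statements of \cite{gra11} need correction, as Examples~\ref{ex:reg}
and~\ref{ex:size} show. We use neither of them. The numbering of results in
\cite{gra11} is that of the arXiv version.

Section~\ref{sec:prel} fixes the notation and relates normal collections to the
poset of players. Sections~\ref{sec:cross} and~\ref{sec:wuc} contain the exact
results, and Section~\ref{sec:gene} those on approximation. Basic facts on
polyhedra and linear programming are used freely. In examples, $123$ stands for
$\{1,2,3\}$.

\section{Preliminaries}\label{sec:prel}
\subsection{Games on set systems}
Let $N$ be a set of $n\geq2$ players. A \emph{set system} is a family
$\cF\subseteq2^N$ with $\emptyset,N\in\cF$; its members are called
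\emph{feasible}. A \emph{game} is a map $v:\cF\to\bR$ with $v(\emptyset)=0$. We
write $1_S$ for the indicator vector of $S$, and $x(S):=\sum_{i\in S}x_i$. The
\emph{core} of $v$ is
\[
\cC(v):=\{x\in\bR^N\mid x(S)\geq v(S)\text{ for all }S\in\cF,\ x(N)=v(N)\}.
\]
Every nonempty core has recession cone $\cC(0)$. An algorithm receives $\cF$ as a
list, so ``polynomial'' means polynomial in $n$ and $|\cF|$.

\subsection{The poset of players}
Write $j\leq i$ if every feasible set containing $i$ contains $j$. If two
distinct players $i,j$ belong to the same feasible sets, then $\cC(0)$ contains
the line spanned by $1_j-1_i$, and no equality on a feasible set removes it.
\emph{We therefore always assume that $\cF$ separates the players}, i.e., that
$\leq$ is a partial order.

The \emph{height} $h$ is the largest number of elements of a chain of $(N,\leq)$,
minus one. We put $\dn i:=\{j\mid j\leq i\}$ and $\up i:=\{j\mid j\geq i\}$.
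Feasible sets are downsets, and $\dn i$ is the intersection of the feasible sets
containing $i$. Hence the closure $\tF$ of $\cF$ under union and intersection is
the family of all downsets. We denote its recession cone by $\tC(0)$, so that
$\tC(0)\subseteq\cC(0)$.

A \emph{covering pair} is a pair $(j,i)$ with $j<i$ and no player strictly in
between. Let $A$ be the set of these pairs. By a theorem of Tomizawa (see
\cite{fuj05} and \cite[Theorem~1]{gra11}), $\tC(0)$ is generated by the vectors
$1_j-1_i$ with $(j,i)\in A$. A downset $S$ \emph{cuts} $(j,i)$ if $j\in S$ and
$i\notin S$, and $\delta(S)$ is the set of covering pairs cut by $S$. For a
downset $S$ and $(j,i)\in A$,
\begin{equation}\label{eq:cut}
1_S(j)-1_S(i)=\begin{cases}1&\text{if }(j,i)\in\delta(S),\\
0&\text{otherwise.}\end{cases}
\end{equation}
Each covering pair $(j,i)$ is cut by some feasible set, because $i\not\leq j$.

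\subsection{Families of set systems}
Two sets $S,T$ \emph{cross} if $S\cap T$, $S\setminus T$, $T\setminus S$ and
$N\setminus(S\cup T)$ are all nonempty. A family is \emph{cross-free} if no two
of its members cross. A set system $\cF$ is
\begin{itemize}
\item \emph{crossing} if $S\cap T,S\cup T\in\cF$ whenever $S,T\in\cF$ cross;
\item \emph{weakly union-closed} if $S\cup T\in\cF$ whenever $S,T\in\cF$ intersect;
\item \emph{regular} if every maximal chain of $\cF$ has $n+1$ members;
\item an \emph{antimatroid} if it is closed under union and each nonempty
$S\in\cF$ has an element $i$ with $S\setminus\{i\}\in\cF$;
\item \emph{bilateral} if $\cC(0)=\tC(0)$. Equivalently, $\cC(0)$ is generated by
vectors of the form $1_j-1_i$ \cite[Theorem~6]{gra11}.
\end{itemize}
Examples of crossing systems are the downsets of a poset, the connected
coalitions of a communication tree or cycle, and intersections of such systems.
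Crossing systems are weakly union-closed. Antimatroids are weakly union-closed
and regular.

It is stated in \cite[Theorem~7 and Corollary~1]{gra11} that regular systems are
bilateral. This fails already for antimatroids.
\begin{example}\label{ex:reg}
Take the antimatroid $\cF=\{\emptyset,1,3,12,13,23,123,1234\}$. The vector
$x=(1,-1,1,-1)$ lies in $\cC(0)$. It does not lie in $\tC(0)$, since
$\{2\}=12\cap23\in\tF$ and $x_2<0$.
\end{example}

\subsection{Normal collections}
A collection $\cN\subseteq\tF$ is \emph{bounding} if $x=0$ is the only
$x\in\cC(0)$ with $x(S)=0$ for all $S\in\cN$. It is \emph{normal} if moreover
$\cN\subseteq\cF$. Thus $\cN\subseteq\cF$ is normal exactly when the
\emph{restricted core}
\[
\cC_\cN(v):=\{x\in\cC(v)\mid x(S)=v(S)\text{ for all }S\in\cN\}
\]
is bounded for every $v$. The sets $\emptyset$ and $N$ can always be dropped from
$\cN$. A collection is \emph{nested} if it is a chain. We let $\nu(\cF)$ be the
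least size of a normal collection, or $\infty$ if there is none. The next lemma
restates Lemmas~1 and~2 of \cite{gra11} in this setting.

\begin{lemma}\label{lem:cut}
A bounding collection cuts every covering pair and has at least $h$ members. If
$\cF$ is bilateral, every collection of downsets which cuts all covering pairs is
bounding.
\end{lemma}
\begin{proof}
If no member of $\cN$ cuts $(j,i)\in A$, then by \eqref{eq:cut} the vector
$1_j-1_i\in\cC(0)$ satisfies all the equalities. A longest chain contains $h$
covering pairs, and a downset cuts at most one of them.

If $\cF$ is bilateral, each $x\in\cC(0)$ equals
$\sum_{(j,i)\in A}\lambda_{ji}(1_j-1_i)$ with $\lambda\geq0$, and
$x(S)=\lambda(\delta(S))$ for every downset $S$. So the equalities force
$\lambda=0$.
\end{proof}

\section{The case of crossing systems}\label{sec:cross}
We begin with the recession cone. The following fact also follows from the theory
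of crossing-submodular functions \cite{fuj05}; we give a direct proof.

\begin{lemma}\label{lem:crossbil}
Every crossing system is bilateral.
\end{lemma}
\begin{proof}
Let $x\in\cC(0)$, and let $\cG$ be the family of nonempty intersections of
feasible sets. Write $G\in\cG$ as $S_1\cap\dots\cap S_k$ with $S_a\in\cF$ and
$k\geq1$ minimal. By minimality, no two of the $S_a$ are nested or cross. As they
intersect, their complements are pairwise disjoint. Hence
\[
x(G)=-\sum_a x(N\setminus S_a)=\sum_a x(S_a)\geq0.
\]
If two members $G=\bigcap_aS_a$ and $G'=\bigcap_bT_b$ of $\cG$ intersect, then
every $S_a\cup T_b$ is feasible, so $G\cup G'=\bigcap_{a,b}(S_a\cup T_b)\in\cG$.
A nonempty downset $D$ is the union of the sets $\dn i\in\cG$, $i\in D$.
Therefore the maximal members of $\cG$ contained in $D$ partition $D$, and
$x(D)\geq0$.
\end{proof}

Put $\cF^\circ:=\cF\setminus\{\emptyset,N\}$. A \emph{submodular cost} is a map
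$c$ from $\cF^\circ$ to the positive integers such that
$c(S\cap T)+c(S\cup T)\leq c(S)+c(T)$ whenever $S$ and $T$ cross. We recall two
results of Edmonds and Giles \cite{edgi77} (see also
\cite[Section~13.4 and Chapter~60]{sch03}). They concern the matrix $M$ with
entries $1_S(j)-1_S(i)$, for $S\in\cF^\circ$ and $(j,i)\in A$.
\begin{description}
\item[(EG1)] The rows of $M$ indexed by a cross-free family form a totally
unimodular matrix.
\item[(EG2)] If $\cF$ is crossing and $c$ is a submodular cost, all vertices of
$\{y\in\bR^A\mid y\geq0,\ My\leq c\}$ are integral.
\end{description}
Their uncrossing technique gives the following algorithm.

\begin{quote}
{\sc Algo A}
\begin{description}
\item[Step 0] Compute the order $\leq$ and the set $A$.
\item[Step 1] Solve the linear program
\begin{equation}\label{eq:lp}
\min\Big\{\sum_{S\in\cF^\circ}c(S)z_S\ \Big|\ z\geq0,\
\sum_{S:\,a\in\delta(S)}z_S\geq1\text{ for all }a\in A\Big\}.
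\end{equation}
\item[Step 2] Find a vertex $z$ of the set of optimal solutions which minimizes
$\sum_S|S|\,|N\setminus S|\,z_S$ over this set.
\item[Step 3] Output $\{S\mid z_S>0\}$.
\end{description}
\end{quote}

\begin{theorem}\label{th:cross}
Let $\cF$ be a crossing system and $c$ a submodular cost. Then
\[
\min_{\cN\subseteq\cF^\circ\text{ normal}}\ \sum_{S\in\cN}c(S)
=\max\{y(A)\mid y\in\bZ_+^A,\ y(\delta(S))\leq c(S)\text{ for all }S\in\cF^\circ\}.
\]
{\sc Algo A} finds in polynomial time a cross-free normal collection attaining
the minimum.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:cut} and~\ref{lem:crossbil}, the normal collections in
$\cF^\circ$ correspond to the feasible $0/1$ vectors of \eqref{eq:lp}. This
program is feasible, and its set of optimal solutions is a polytope because
$c>0$. So the algorithm is well defined, and it is polynomial by linear
programming.

Suppose that $S$ and $T$ cross and $z_S,z_T\geq\epsilon>0$. Decrease $z_S,z_T$
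and increase $z_{S\cap T},z_{S\cup T}$ by $\epsilon$. By \eqref{eq:cut} and
$1_S+1_T=1_{S\cap T}+1_{S\cup T}$, the constraints remain satisfied. The cost
does not increase, while the objective of Step~2 drops by
$2\epsilon|S\setminus T|\,|T\setminus S|>0$. This contradiction shows that the
support of $z$ is cross-free.

Now $z$ is a vertex of the face of the feasible region on which all coordinates
outside this support vanish. By (EG1), $z$ is integral. An entry larger than $1$
could be lowered to $1$, so $z$ is a $0/1$ vector. Thus the output is an optimal
normal collection, and its cost is the value of \eqref{eq:lp}. The dual program
is $\max\{y(A)\mid y\geq0,\ My\leq c\}$, which has an integral optimum by (EG2).
\end{proof}

\begin{corollary}\label{cor:cross}
If $\cF$ is crossing, $\nu(\cF)$ is the largest number of covering pairs no two
of which are cut by the same feasible set. Among the normal collections of size
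$\nu(\cF)$, one with the least $\sum_{S\in\cN}|S|$ can be found in polynomial
time.
\end{corollary}
\begin{proof}
Take $c(S)=1$ for the first assertion, and $c(S)=n|\cF|+|S|$ for the second.
\end{proof}

To recover Grabisch's formula, let $\cF=\tF$. Two covering pairs $(j,i)$ and
$(j',i')$ are both cut by $\dn j\cup\dn j'$, unless $i\leq j'$ or $i'\leq j$. So
the pairs counted in Corollary~\ref{cor:cross} lie on a chain, and their largest
number is $h$. For other crossing systems, $h$ does not determine the answer. The
system $\{\emptyset,\{1\},\dots,\{n-1\},N\}$ has $h=1$ and $\nu=n-1$.

The second assertion of the corollary is useful even for distributive lattices.
The sets produced by {\sc Algo 1} of \cite{gra11} are optimal in number but,
contrary to what is claimed there, not always in size.
\begin{example}\label{ex:size}
Let $\cF$ consist of the downsets of the poset with covering pairs $(1,3)$,
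$(3,5)$, $(2,4)$, $(2,5)$, $(4,6)$, $(5,6)$. That algorithm returns
$\{12,1234,1235\}$. The collection $\{1,1234,1235\}$ also cuts all six pairs, so
it is normal.
\end{example}

\section{The case of weakly union-closed systems}\label{sec:wuc}
These systems need not be bilateral, so the second part of Lemma~\ref{lem:cut} is
not available. We show that it nevertheless holds for nested collections. This
rests on a sign property.

\begin{lemma}\label{lem:sign}
Let $\cF$ be weakly union-closed, and let $x\in\cC(0)$ vanish outside a downset
$D$. Then $x_i\leq0$ for every maximal element $i$ of $D$.
\end{lemma}
\begin{proof}
The set $N\setminus\up i$ is the union of the feasible sets which do not contain
$i$. The maximal ones among them are pairwise disjoint, so
$x(N\setminus\up i)\geq0$. Since $\up i\cap D=\{i\}$, we get
$x_i=x(\up i)\leq0$.
\end{proof}

Consider downsets
$\emptyset=D_0\subsetneq D_1\subsetneq\dots\subsetneq D_{q+1}=N$, and call the
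differences $D_{k+1}\setminus D_k$ \emph{layers}. The sets $D_k$ may have no
worth, so the following procedure supplies the right-hand sides of the
equalities. Its input is a game $v$ with nonempty core.
\begin{quote}
{\sc Algo B}
\begin{description}
\item[Step 0] Put $K_{q+1}:=\cC(v)$.
\item[Step 1] For $k=q,\dots,1$, put $m_k:=\min\{x(D_k)\mid x\in K_{k+1}\}$ and
$K_k:=\{x\in K_{k+1}\mid x(D_k)=m_k\}$.
\item[Step 2] Output $K_1$.
\end{description}
\end{quote}

\begin{theorem}\label{th:wuc}
Let $\cF$ be weakly union-closed, and let $\cN=\{D_1,\dots,D_q\}$ be as above.
\begin{enumerate}
\item[(i)] $\cN$ is bounding if and only if all its layers are antichains.
\item[(ii)] If $\cN$ is bounding and $\cC(v)\neq\emptyset$, all minima in
{\sc Algo B} exist and $K_1$ is a nonempty bounded face of $\cC(v)$. If in
addition $\cN\subseteq\cF$ and $\cC_\cN(v)\neq\emptyset$, then $K_1=\cC_\cN(v)$.
\item[(iii)] The least size of a bounding collection, nested or not, is $h$.
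\item[(iv)] In polynomial time one can find a smallest nested normal collection,
or decide that there is none.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) A layer containing two comparable players contains all players between them,
hence a covering pair. No $D_k$ cuts this pair, so $\cN$ is not bounding.

Suppose now that all layers are antichains. Then $B:=D_{k+1}\setminus D_k$
consists of maximal elements of $D_{k+1}$. If $x\in\cC(0)$ vanishes outside
$D_{k+1}$, Lemma~\ref{lem:sign} gives $x(D_k)=-x(B)\geq0$, with equality only if
$x$ vanishes outside $D_k$. By downward induction on $k=q,\dots,0$, we obtain:
\begin{quote}
$(*)$ if $x\in\cC(0)$ and $x(D_\ell)=0$ for all $\ell>k$, then $x(D_k)\geq0$,
with equality only if $x$ vanishes outside $D_k$.
\end{quote}
The case $k=0$ says that $\cN$ is bounding.

(ii) If $K_{k+1}\neq\emptyset$, its recession cone consists of the vectors
considered in $(*)$. So $x(D_k)$ is bounded below on $K_{k+1}$, and $K_k$ is a
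nonempty face. The recession cone of $K_1$ is $\{0\}$. If $\cN\subseteq\cF$ and
$x\in\cC_\cN(v)$, downward induction gives $m_k=v(D_k)$ and $x\in K_k$ for all
$k$. Hence $K_1=\cC_\cN(v)$.

(iii) Removing the minimal elements repeatedly splits $N$ into $h+1$ antichains,
which are the layers of a chain of $h$ downsets (the collection of
\cite{grxi11}). It is bounding by (i), and optimal by Lemma~\ref{lem:cut}.

(iv) Draw an arc from $S\in\cF$ to $T\in\cF$ if $S\subsetneq T$ and
$T\setminus S$ is an antichain. By (i), it suffices to find a shortest path from
$\emptyset$ to $N$.
\end{proof}

\begin{corollary}\label{cor:width}
Let $\cF$ be regular and weakly union-closed, and let $w$ be the largest size of
an antichain of $(N,\leq)$. Then $\cF$ has a nested normal collection with at
most $n-w$ members. In particular, $h\leq\nu(\cF)\leq n-w$.
\end{corollary}
\begin{proof}
A maximal chain of $\cF$ gives a linear extension of $\leq$ whose initial
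segments are feasible. Split it from left to right into antichains
$B_0,\dots,B_q$, each as long as possible. By Theorem~\ref{th:wuc}, these are the
layers of a normal collection of size $q$. For $k\geq1$, the first element $f_k$
of $B_k$ lies above some $p_k\in B_{k-1}$. The $q$ arcs $(p_k,f_k)$ have distinct
tails and distinct heads, so they partition $N$ into $n-q$ chains. Hence
$w\leq n-q$.
\end{proof}

The question left open after Example~3 of \cite{gra11} is whether a bilateral
system can need more normal sets than its closure. It can, even if it is an
antimatroid.
\begin{example}
Let $n=2m$, and consider the orderings $a_1b_1a_2b_2\cdots a_mb_m$ and
$a_mb_m\cdots a_2b_2a_1b_1$. Let $\cF$ consist of all unions of an initial
segment of the first and an initial segment of the second. The only strict
comparabilities are $a_k<b_k$, so $\nu(\tF)=h=1$. Every $x\in\cC(0)$ satisfies
$x_{a_k}=-x_{b_k}\geq0$, so $\cF$ is bilateral. A feasible set cuts at most two
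covering pairs, whence $\nu(\cF)\geq n/4$.
\end{example}

\section{The general case}\label{sec:gene}
Crossing systems are both bilateral and weakly union-closed. We show that neither
property alone allows $\nu$ to be computed efficiently, unless
$\mathrm{P}=\mathrm{NP}$.

\subsection{Bilateral systems}
By Lemma~\ref{lem:cut}, the problem is here to cover $A$ by the sets
$\delta(S)$. For the lower bound we use two known reductions, both starting from
a 3SAT formula $\varphi$.
\begin{description}
\item[(LC)] \emph{Label cover} \cite{raz98,fei98}. For each $\eta>0$ there are
alphabets $\Sigma_L,\Sigma_R$ with $|\Sigma_R|\geq2$, and a polynomial algorithm
producing a simple biregular bipartite graph $(L,R,E)$, with degrees at least
$2$, and surjections $\pi_{uw}:\Sigma_L\to\Sigma_R$ for $uw\in E$. A labelling
$\sigma$ of the vertices \emph{satisfies} $uw$ if $\pi_{uw}(\sigma_u)=\sigma_w$.
If $\varphi$ is satisfiable, some labelling satisfies all edges. Otherwise, none
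satisfies more than $\eta|E|$ edges. (This is the repeated clause-variable game
of 3SAT-5.)
\item[(SC)] \emph{Set cover} \cite{mos15,dist14}. For each $\alpha>0$ there is a
polynomial algorithm producing a set $U$, a family $\cT$ of subsets with union
$U$, and an integer $k$, as follows. The least number $\tau$ of members of $\cT$
covering $U$ satisfies $\tau\leq k$ if $\varphi$ is satisfiable, and
$\tau>(1-\alpha)k\ln|U|$ otherwise.
\end{description}
The set $U$ in (SC) is at least as large as the formula. By padding $\varphi$
before this reduction, we may therefore make $|U|$ exceed any prescribed
polynomial in the size of $\varphi$.

Our construction applies both reductions to the same formula. The second one
gives the factor $\ln n$, and the first one doubles it. The use of sign vectors
on $\Sigma_R$ goes back to Lund and Yannakakis \cite{luya94}.

\begin{theorem}\label{th:bil}
For bilateral systems, a normal collection of size at most $2\nu(\cF)\ln n$ can
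be found in polynomial time. For every $\varepsilon\in(0,2)$, it is NP-hard to
approximate $\nu(\cF)$ within $(2-\varepsilon)\ln n$, even for bilateral systems
with $h=1$.
\end{theorem}
\begin{proof}
The covering pairs form a triangle-free graph, so $|A|\leq n^2/4$ by Mantel's
theorem. If $A\neq\emptyset$, the greedy covering algorithm \cite{chv79} has
ratio at most $1+\ln|A|<2\ln n$. This proves the first assertion.

\medskip\noindent\emph{Construction.}
Fix a small $\alpha>0$ and $\eta<\alpha^2/4$. Apply (LC), and then (SC) with
$|U|^\alpha\geq2^{|\Sigma_R|+1}|E|$. Let $\Gamma(w)$ be the set of neighbours of
$w\in R$. For each $w\in R$ and each nonconstant $s:\Sigma_R\to\{+1,-1\}$, create
a \emph{block} $G=G(w,s)$ of players. It consists of two \emph{sides} $G^+$ and
$G^-$, each a copy of $\Gamma(w)\times U$. Let $N$ be the disjoint union of the
blocks, so that $n\leq|U|^{1+\alpha}$. The feasible sets are:
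\begin{itemize}
\item $\emptyset$, $N$ and the blocks;
\item $\{p\}$ for $p$ on a positive side, and $N\setminus\{p\}$ for $p$ on a
negative side;
\item a set $S(u,\sigma,T)$ for each $(u,\sigma,T)\in L\times\Sigma_L\times\cT$.
Its trace on $G=G(w,s)$ is empty if $u\notin\Gamma(w)$. Otherwise, the trace is
the copy of $\{u\}\times T$ in $G^+$ if $s(\pi_{uw}(\sigma))=+1$, and it is $G$
minus the copy of $\{u\}\times T$ in $G^-$ if $s(\pi_{uw}(\sigma))=-1$.
\end{itemize}
The trace of a feasible set on $G$ is either properly contained in $G^+$ or
properly contains $G^+$. Hence $p<p'$ for $p\in G^+$ and $p'\in G^-$. The sets of
the first two types exclude all other strict comparabilities, so $h=1$. They also
force every $x\in\cC(0)$ to have $x(G)=0$, $x\geq0$ on $G^+$ and $x\leq0$ on
$G^-$. Thus $x(D)\geq0$ for all downsets $D$, and $\cF$ is bilateral.

Say that a feasible set $S$ \emph{marks} $p\in G^+$ if $p\in S$ and
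$S\cap G^-=\emptyset$, and that it marks $p'\in G^-$ if $p'\notin S$ and
$G^+\subseteq S$. Then $S$ cuts $(p,p')$ if and only if it marks $p$ or $p'$. By
Lemma~\ref{lem:cut}, a collection is normal if and only if, in every block, it
marks all players of at least one side.

Sets of the first type mark nobody, and sets of the second type mark only $p$.
The set $S(u,\sigma,T)$ marks exactly the copy of $\{u\}\times T$ on the side
$s(\pi_{uw}(\sigma))$ of each block $G(w,s)$ with $uw\in E$. As $s$ is
nonconstant and $\pi_{uw}$ is onto, every player is marked by a set of the third
type. So some smallest normal collection uses only such sets.

\medskip\noindent\emph{Satisfiable case.}
Take a labelling $\sigma$ satisfying all edges, and the sets $S(u,\sigma_u,T)$
with $u\in L$ and $T$ in an optimal cover of $U$. They mark the whole side
$s(\sigma_w)$ of $G(w,s)$. Hence $\nu(\cF)\leq k|L|$.

\medskip\noindent\emph{Unsatisfiable case.}
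Suppose that at most $2(1-\alpha)\tau|L|$ triples $(u,\sigma,T)$ give a normal
collection. Let $m_u$ be the number of these triples with first entry $u$, and
call $u$ \emph{light} if $m_u\leq(2-\alpha)\tau$. The proportion of light
vertices in $L$ is at least $1-\frac{2-2\alpha}{2-\alpha}\geq\alpha/2$.

Let $\theta(w,s)\in\{+1,-1\}$ be a fully marked side of $G(w,s)$. Each
$u\in\Gamma(w)$ has at least $\tau$ triples with
$s(\pi_{uw}(\sigma))=\theta(w,s)$, because their sets $T$ cover $U$. Let
$\sigma_u$ be the label in a uniformly random triple of $u$. For a light
$u\in\Gamma(w)$ we get
\begin{equation}\label{eq:bias}
\theta(w,s)\;\mathbb{E}\big[s(\pi_{uw}(\sigma_u))\big]
\geq\frac{2\tau}{m_u}-1\geq\frac\alpha2 .
\end{equation}
Fix $w$, and let $\ell_w$ be its number of light neighbours. Let $q(\beta)$ be
the expected number of light neighbours $u$ with $\pi_{uw}(\sigma_u)=\beta$. List
$\Sigma_R$ by nonincreasing $q$, and let $s$ alternate in sign along this list.
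Summing \eqref{eq:bias} for this $s$ gives
\[
\frac\alpha2\,\ell_w\leq\Big|\sum_\beta s(\beta)q(\beta)\Big|\leq\max_\beta q(\beta).
\]
Label $w$ by a maximizer of $q$. The expected number of satisfied edges is then
at least $\frac\alpha2\sum_w\ell_w\geq\frac{\alpha^2}4|E|>\eta|E|$, which
contradicts (LC). Therefore
\[
\nu(\cF)>2(1-\alpha)\tau|L|>\frac{2(1-\alpha)^2}{1+\alpha}\,k|L|\ln n .
\]
For small $\alpha$, the two cases differ by a factor larger than
$(2-\varepsilon)\ln n$.
\end{proof}

\subsection{Antimatroids}
Vectors like the one in Example~\ref{ex:reg} make the problem harder than
covering $A$. Let $\Phi$ be a formula built from input variables by binary gates
$\wedge$ and $\vee$, with at least one gate. Let $\mu(\Phi)\geq1$ be the least
number of true inputs in a satisfying assignment. Dinur and Safra \cite{disa04}
proved that, for every $\varepsilon\in(0,1)$, it is NP-hard to approximate
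$\mu(\Phi)$ within $2^{(\log|\Phi|)^{1-\varepsilon}}$.

We first express $\mu(\Phi)$ through a cone, then realize this cone as a face of
a recession cone, and finally arrange that few equalities are needed to reach the
face.

A \emph{sum system} consists of a finite set $V$ of variables and of equations
$y_a=y_b+y_c$, with $a,b,c\in V$ distinct. Let $Y$ be its cone of nonnegative
solutions. Let $\kappa$ be the least size of a set $Z\subseteq V$ such that $y=0$
is the only $y\in Y$ vanishing on $Z$. The replication used in the next proof is
in the spirit of Chen's reduction for target set selection \cite{che09}.

\begin{lemma}\label{lem:sum}
From $\Phi$ one can build in polynomial time a sum system in which each variable
occurs in at most three equations, and $\mu(\Phi)/2\leq\kappa\leq\mu(\Phi)$.
\end{lemma}
\begin{proof}
We first write implications $B\to a$, with $1\leq|B|\leq2$ and $a\notin B$. A set
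of variables is \emph{closed} if, for each implication, it contains $a$ whenever
it contains $B$. A \emph{key} is a set contained in no proper closed set.

Let $X$ be the set of inputs and $r:=|X|+1$. Take $r$ copies of the gates of
$\Phi$, all reading the same inputs, with outputs $o_1,\dots,o_r$. A gate
$g=b\wedge c$ gives $\{b,c\}\to g$. A gate $g=b\vee c$ gives $\{b\}\to g$ and
$\{c\}\to g$. For each $p\in X$, add variables $p_1,\dots,p_{r-1}$, put $p_r:=p$,
and add $\{o_1\}\to p_1$ and $\{p_{\ell-1},o_\ell\}\to p_\ell$ for
$2\leq\ell\leq r$.

A satisfying set of inputs implies all outputs, then all $p_\ell$, and then all
gates. So it is a key. Conversely, let $Z$ be a smallest key. As $|Z|<r$, some
copy $\ell_0$ has no gate in $Z$. Put
$X':=\{p\in X\mid p_\ell\in Z\text{ for some }\ell\}$. Suppose that $X'$ does not
satisfy $\Phi$. Take the gates of copy $\ell_0$ which are true under $X'$, all
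gates of the other copies, and all $p_\ell$ with $p\in X'$ or $\ell<\ell_0$. This
set is closed, contains $Z$ and omits $o_{\ell_0}$, a contradiction. Since
$|X'|\leq|Z|$, the least size of a key is $\mu(\Phi)$.

Replace $\{b\}\to a$ by $y_b=y_a+y_s$. Replace $\{b,c\}\to a$ by $y_w=y_b+y_c$
and $y_w=y_a+y_s$. Here $s$ and $w$ are new variables for each implication. The
projection of $Y$ to the old variables is given by $y\geq0$ and the inequalities
$y_a\leq y(B)$. If $y\in Y$ vanishes on $B$, it vanishes on $a$ and on the new
variables of that implication. Thus vanishing on a key forces $y=0$. If a set of
old variables lies in a proper closed set $W$, then the indicator of the
complement of $W$ extends to a nonzero $y\in Y$ vanishing on this set. Finally,
in a set forcing $y=0$, each new variable can be replaced by the corresponding
$B$. Hence $\kappa\leq\mu(\Phi)\leq2\kappa$.

It remains to treat each variable occurring in $k>3$ equations. Replace it by
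variables $u_1,\dots,u_k$, one per equation, and add
$y_{u_\ell}=y_{u_{\ell+1}}+y_{z_\ell}$, with new variables $z_\ell$ and indices
modulo $k$. These equations say that all $y_{z_\ell}$ vanish and all $y_{u_\ell}$
are equal. So $\kappa$ is unchanged.
\end{proof}

Fix such a sum system. We define a set $P$ of players, divided into
\emph{groups}. A variable $u$ has the group $\{u^+,u^-\}$. An equation $e$, say
$y_a=y_b+y_c$, has the group $\{e_a,e_b,e_c\}$. For $y\in Y$, let $x^y\in\bR^P$
give $\pm y_u$ to $u^\pm$, and $y_a,-y_b,-y_c$ to $e_a,e_b,e_c$. Every group
receives $0$ in total. Consider the \emph{words}
\begin{gather*}
[u]=u^+\,u^-,\qquad [e]=e_a\,e_b\,e_c,\\
[e,a]=a^+\,e_b\,e_c\mid e_a\,a^-,\qquad
[e,b]=b^+\,e_b\mid e_a\,e_c\,b^-,\qquad
[e,c]=c^+\,e_c\mid e_a\,e_b\,c^-,
\end{gather*}
where a bar only marks a position. We concatenate words into $d:=44$ orderings of
$P$.

The first ordering lists all words $[u]$ and then all words $[e]$. The second does
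the same, with the order of the words reversed within each of the two parts.
Next, an equation shares a variable with at most six others. So we can colour the
equations with seven colours such that equations of equal colour share no
variable. Choose a colour and one of the three positions $a,b,c$. For each
equation $e$ of this colour in turn, write $[u'][u''][e,u]$, where $u$ is the
variable of $e$ in the chosen position and $u',u''$ are the other two. Append the
words $[u]$ of the remaining variables, and then the words $[e]$ of the remaining
equations. Do this twice, running through the equations of the chosen colour in
opposite orders. This gives the other $42$ orderings.

Every word $[e,u]$ occurs in some ordering. Moreover, in every ordering:
\begin{quote}
$(**)$ if $u$ is a variable of $e$, then either the word $[e,u]$ occurs, or the
group of $u$ lies in an earlier word than the group of $e$.
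\end{quote}
A \emph{stop} is an initial segment of one of the orderings which is empty, or
ends at a bar or at the end of a word. Let $\cG$ be the family of all sets
$I_1\cap\dots\cap I_d$, where $I_k$ is an initial segment of the $k$th ordering.

\begin{lemma}\label{lem:face}
The set system $\cG$ has the following properties.
\begin{enumerate}
\item[(i)] Its poset of players has height $1$.
\item[(ii)] For each variable $u$ there is $S_u\in\cG$ with $x^y(S_u)=y_u$ for
all $y\in Y$.
\item[(iii)] For each $S\in\cG$ there is a set $V_S$ of at most $3d$ variables
such that $x^y(S)=0$ whenever $y\in Y$ vanishes on $V_S$.
\item[(iv)] A vector $x\in\bR^P$ satisfies $x(S)\geq0$ for all $S\in\cG$ and
$x(Q)=0$ for all stops $Q$ if and only if $x=x^y$ for some $y\in Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $j<i$ exactly when $j$ precedes $i$ in all orderings. In particular
$u^+<u^-$. By the first two orderings, players of different variables are
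incomparable, so are players of different equations, and no equation player is
below a variable player. The four words containing the group of $e$ show that
this group is an antichain. Finally, $u^-$ comes after the group of $e$ in some
ordering. If $u$ occurs in $e$, use $[e,u]$; otherwise, use one of two opposite
orderings for the colour of $e$. So $j<i$ implies that $j$ has the form $u^+$ and
that $i$ does not.

(ii) Take the initial segment of the first ordering which ends with $u^+$.

(iii) Let $S=I_1\cap\dots\cap I_d$. A group which is split by no $I_k$
contributes $0$ to $x^y(S)$. Each $I_k$ splits groups of at most one word, and
the payoffs within a word involve at most three variables.

(iv) Let $x$ satisfy the conditions. The first ordering shows that all groups
receive $0$, and that $y_u:=x_{u^+}\geq0$. The bars in $[e,b]$ and $[e,c]$ give
$x_{e_b}=-y_b$ and $x_{e_c}=-y_c$. The bar in $[e,a]$ then gives $y_a=y_b+y_c$.
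Hence $y\in Y$ and $x=x^y$.

Conversely, let $y\in Y$. Inspection of the words shows that $x^y(Q)=0$ for all
stops $Q$. Let $S=I_1\cap\dots\cap I_d$. The group of a variable $u$ contributes
$0$ or $y_u$ to $x^y(S)$. Suppose that the group of an equation $e$ contributes a
negative amount. Then $S$ meets this group but omits $e_a$. Choose $k$ with
$e_a\notin I_k$. The segment $I_k$ must end within a word $[e,u]$, no later than
its bar. So the contribution of $e$ is at least $-y_u$, and $u^-\notin S$. By
$(**)$, $u^+$ precedes the group of $e$ in every ordering, so $u^+\in S$. Thus
the group of $u$ contributes $y_u$, which compensates for $e$. Again by $(**)$,
any other equation containing $u$ has its group after $[e,u]$ in the $k$th
ordering, hence disjoint from $S$. So no variable is used to compensate twice,
and $x^y(S)\geq0$.
\end{proof}

There are too many stops to impose them one at a time. We therefore take many
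copies of $P$ and let them share these equalities. Generating a set system from
orderings, as we do here, is a standard construction \cite{edja85}.

\begin{theorem}\label{th:anti}
There is an absolute constant $C$ with the following property. From $\Phi$ one
can build in polynomial time an antimatroid $\cF$ with $h=1$ and an integer $m$
such that
\[
m\,\mu(\Phi)/C\leq\nu(\cF)\leq2m\,\mu(\Phi).
\]
Consequently, for every $\varepsilon\in(0,1)$, it is NP-hard to approximate
$\nu(\cF)$ within $2^{(\log n)^{1-\varepsilon}}$ for antimatroids with $h=1$.
\end{theorem}
\begin{proof}
\emph{Construction.}
Put $t:=d|P|$, $\Omega:=\{1,\dots,t\}^d$, $m:=t^d$ and $N:=P\times\Omega$. We
call $P\times\{\omega\}$ the \emph{copy} $\omega$. A \emph{$k$-line} is a set of
$t$ points of $\Omega$ which differ only in coordinate $k$.

We define $d+2$ orderings of $N$. For $k\leq d$, split the $k$th ordering of $P$
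at its own stops into at most $|P|$ pieces. Treat the $k$-lines one after
another. Within a line, list the first piece in each of its $t$ copies, then the
second piece in each copy, and so on. A \emph{global stop} is an initial segment
at which a piece has just been completed in all copies of a line. Altogether
there are at most $d|P|t^{d-1}=m$ global stops. The last two orderings list the
copies one after another, in opposite orders, each copy being arranged by the
first ordering of $P$.

Let $\cH$ be the family of all intersections $J_1\cap\dots\cap J_{d+2}$ of
initial segments of these orderings. It has at most $(n+1)^{d+2}$ members, so it
can be listed in polynomial time. The trace of a member of $\cH$ on a copy
belongs to $\cG$. The last two orderings show that each copy belongs to $\cH$,
and therefore $S\times\{\omega\}\in\cH$ for all $S\in\cG$. Players of different
copies are incomparable, so $\cH$ has $h=1$ by Lemma~\ref{lem:face}(i).

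Let $\cF:=\{N\setminus H\mid H\in\cH\}$. Its members are the unions of final
segments, so it is closed under union. Given a nonempty such union, shorten the
segments one element at a time; at the first change, the union loses exactly one
player. Hence $\cF$ is an antimatroid. Complementation reverses the order $\leq$
and replaces $\cC(0)$ by $-\cC(0)$. So $\cF$ has $h=1$ and $\nu(\cF)=\nu(\cH)$.
We now work with $\cH$.

\medskip\noindent\emph{Upper bound.}
Let $Z$ be a set of variables attaining $\kappa$. Take all global stops, and all
sets $S_u\times\{\omega\}$ with $u\in Z$ and $\omega\in\Omega$. Let $x\in\cC(0)$
satisfy the corresponding equalities. Let $Q$ be a nonempty stop of the $k$th
ordering and $\Lambda$ a $k$-line. Then $Q\times\Lambda$ is a global stop, or the
difference of two nested global stops. So
$\sum_{\omega\in\Lambda}x(Q\times\{\omega\})=0$. All terms are nonnegative, hence
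zero. By Lemma~\ref{lem:face}(iv), the restriction of $x$ to any copy is $x^y$
for some $y\in Y$. This $y$ vanishes on $Z$, so $y=0$. Thus
$\nu(\cH)\leq m(1+\kappa)\leq2m\,\mu(\Phi)$.

\medskip\noindent\emph{Lower bound.}
Call a copy \emph{exceptional} for $H=J_1\cap\dots\cap J_{d+2}$ if the trace of
$H$ on it is not a stop. For $k\leq d$, the trace of $J_k$ is a stop on all
copies but at most one, and it is $\emptyset$ or $P$ outside a single $k$-line.
For $k>d$, it is $\emptyset$ or $P$ on all copies but at most one. Apart from
these at most $d+2$ copies, a copy can be exceptional only if it lies on two of
the $d$ lines. Lines of different directions share at most one point. So $H$ has
at most $D:=d+2+\binom d2$ exceptional copies.

Let $\cN\subseteq\cH$ be normal, and let $\cN_\omega$ consist of its members for
which $\omega$ is exceptional. Suppose that $3d|\cN_\omega|<\kappa$. Then some
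nonzero $y\in Y$ vanishes on $V_S$ for all traces $S$ of members of $\cN_\omega$
on the copy $\omega$. Let $x$ equal $x^y$ on this copy and $0$ elsewhere. By
Lemma~\ref{lem:face}(iii) and (iv), $x$ is a nonzero vector of $\cC(0)$ with
$x(H)=0$ for all $H\in\cN$, which is impossible. Hence
\[
D|\cN|\geq\sum_{\omega\in\Omega}|\cN_\omega|\geq\frac{m\kappa}{3d}
\geq\frac{m\,\mu(\Phi)}{6d},
\]
and we can take $C:=6dD$.

\medskip
Finally, $n$ is polynomial in $|\Phi|$. An approximation of $\nu(\cF)$ within
$2^{(\log n)^{1-\varepsilon}}$ thus gives, for large $|\Phi|$, an approximation
of $\mu(\Phi)$ within $2^{(\log|\Phi|)^{1-\varepsilon/2}}$. This is NP-hard by
\cite{disa04}.
\end{proof}

For these antimatroids, Theorem~\ref{th:wuc} shows that a single equality on a
set of $\tF$ bounds the core, and that a smallest nested normal collection is
easy to find. The difficulty arises when the normal sets must be feasible and
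need not be nested. Corollary~\ref{cor:width} gives an approximation within $n$
for antimatroids; we do not determine the best possible ratio for this class.

\end{document}
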